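\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}

\title{Skewness of the weights and bootstrap inference for Gaussian principal subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the weighted bootstrap confidence ball for the top $k$ principal subspace is studied in dimensions where the bootstrap is no longer consistent. The data are Gaussian, the eigengap is comparable to the largest eigenvalue, the effective rank is $o(n)$, and the nominal level is at least $0.9$. The weights are exchangeable with mean one, limiting variance one and limiting skewness $\gamma$, under moment conditions. A second-order expansion shows that the ball has at least its nominal coverage asymptotically, for every $k$, if $1/2<\gamma<1$. The same holds for Efron's bootstrap if $k=o(n^{2/3})$. Over covariance matrices with bounded condition number, a scheme is valid if and only if $1/2\le\gamma\le1$. For the two-level model an explicit coverage formula is obtained. With Gaussian weights, fixed $k$ and a fixed eigenvalue ratio above two, the coverage tends to zero for $n^{2/3}\ll p\ll n/\log n$.
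\end{abstract}

\section{Introduction}

The bootstrap is the usual way to attach a confidence region to a principal subspace when the population eigenvalues are unknown. Shimizu and Wang \cite{SW} compared the Gaussian weighted bootstrap with their exact Grassmann law in dimension four. They found it conservative and left the mechanism open. A conservative procedure is still usable, even where it does not reproduce the sampling distribution. We therefore ask which resampling schemes err on the safe side as the dimension grows.

\subsection{Statistical setting and previous work}

Let $X_1,\dots,X_n$ be independent $N_p(0,\varSigma)$ vectors, and let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\varSigma$. The matrix $\varSigma$ and the integers $1\le k<p$ may depend on $n$. We assume, for a constant $c_0>0$, that
\begin{equation}\tag{A}
\lambda_k-\lambda_{k+1}\ge c_0\lambda_1,\qquad
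\varepsilon:=\frac{\tr\varSigma}{n\lambda_1}\longrightarrow0 .
\end{equation}
The second condition is necessary and sufficient for the sample covariance matrix to be consistent in relative operator norm \cite{KL1}.

For $u\in\mathbb R^n$, put $[u]=n^{-1}\sum_iu_i$ and $S^u=n^{-1}\sum_iu_iX_iX_i'$. Products of such vectors are taken entrywise. Let $P$ and $P^u$ be the projectors onto the top $k$ eigenvectors of $\varSigma$ and $S^u$. Then $\widehat P=P^1$ is the sample projector, and random weights $w$ give the bootstrap projector $P^\circ=P^w$. The squared chordal distances are
\[
T=\tfrac12\|\widehat P-P\|_F^2,\qquad T^\circ=\tfrac12\|P^\circ-\widehat P\|_F^2 .
\]
Let $q^\circ_\beta$ be the $\beta$-quantile of $T^\circ$ given the sample. The bootstrap confidence ball has coverage $\Pr(T\le q_\beta^\circ)$.

The weights are exchangeable and independent of the sample. For constants $\tau>0$, $\gamma$ and $\nu$, they satisfy
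\begin{equation}\tag{W}
\begin{gathered}
{}[w]=1,\qquad [w^8]=O_P(1),\qquad \sqrt n\,\bigl([(w-1)^2]-1\bigr)\Rightarrow N(0,\tau^2),\\
{}[(w-1)^3]=\gamma+O_P(n^{-1/2}),\qquad [(w-1)^4]=\nu+o_P(1).
\end{gathered}
\end{equation}
Efron's multinomial weights \cite{Efron} satisfy (W) with $\gamma=1$, $\nu=4$ and $\tau^2=2$; see \cite{Morris} for the normal limit. Independent identically distributed weights with mean one, variance one and eight moments may be divided by their average, which leaves $P^\circ$ unchanged with probability tending to one. They then satisfy (W) with $\tau^2=\nu-4\gamma+3$, which is positive except for one two-point law. Gaussian weights have $\gamma=0$, and the Bayesian bootstrap \cite{Rubin} has $\gamma=2$.

The bootstrap for eigenprojectors in fixed dimension goes back to Beran and Srivastava \cite{BS}. Naumov, Spokoiny and Ulyanov \cite{NSU} proved a nonasymptotic coverage bound for Gaussian weights. For a well-conditioned $\varSigma$ and fixed $k$, it requires $p=o(n^{1/6})$. Jirak and Wahl \cite{JW} treated non-Gaussian data under relative rank conditions. In the same example their linearization error has order $(p/n)^{3/2}$, which is below the fluctuation $\sqrt p/n$ of $T$ only if $p=o(\sqrt n)$. Koltchinskii and Lounici \cite{KL2,KL3} obtained normal approximations, and sample-splitting procedures for a single eigenvector, at effective rank $o(n)$. Failures of the bootstrap in high dimension are known for regression and for eigenvalues \cite{EP1,EP2}. We know of no earlier result on the coverage of the bootstrap ball once it is inconsistent.

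\subsection{The centering problem and our contribution}

In high dimension $T$ fluctuates much less than its mean. A small relative error in the center of $T^\circ$ can then drive the coverage to zero or one. We compute this error. For $1\le x\le p$, let $y$ range over whichever of $\{1,\dots,k\}$ and $\{k+1,\dots,p\}$ does not contain $x$, and put
\[
\mu_x=\frac1n\sum_y\frac{\lambda_x\lambda_y}{(\lambda_x-\lambda_y)^2},\qquad
\kappa_x=\frac1n\sum_y\frac{\lambda_y^2}{(\lambda_x-\lambda_y)^2}.
\]
To second order, the center of $T^\circ$ exceeds that of $T$ by
\begin{equation}\label{eq:b}
b=(2\gamma-1)M+2(1-\gamma)H,\qquad M=\sum_x\mu_x^2,\quad H=\sum_x\mu_x\kappa_x .
\end{equation}
Both coefficients are nonnegative exactly when $1/2\le\gamma\le1$.

\begin{theorem}\label{thm:main}
Assume {\rm(A)} and {\rm(W)}, and let $0.9\le\beta<1$.
\begin{enumerate}
\item We have $\liminf_n\Pr(T\le q_\beta^\circ)\ge\beta$ in each of the following cases:
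\begin{itemize}
\item[\rm(i)] $1/2<\gamma<1$;
\item[\rm(ii)] $\gamma=1$ and $k=o(n^{2/3})$;
\item[\rm(iii)] $\gamma\in\{1/2,1\}$ and $\lambda_1/\lambda_p$ is bounded;
\item[\rm(iv)] $\gamma>1$ and $k=o(\sqrt n)$.
\end{itemize}
\item If $\gamma\notin[1/2,1]$, there are a fixed $\rho>1$ and a sequence $\varSigma=I_p+(\rho-1)P$ with $p=o(n)$ along which the coverage tends to zero. One may take $k=1$ if $\gamma<1/2$, and $k=p-1$ if $\gamma>1$.
\item If $\varepsilon\max_iw_i^2=o_P(1)$, the ratio of $q^\circ_\beta$ to the $\beta$-quantile of $T$ tends to one in probability.
\end{enumerate}
In particular, the ball is asymptotically valid along all sequences satisfying {\rm(A)} with bounded $\lambda_1/\lambda_p$ if and only if $1/2\le\gamma\le1$.
\end{theorem}

Part 1 loses no logarithmic factor, although the weights may be unbounded. An example for case (i) is given by independent weights equal to $5/2$ with probability $4/13$ and to $1/3$ otherwise, for which $\gamma=5/6$. Skewness one is familiar from higher-order accuracy of the wild bootstrap \cite{Mammen}. Here the skewness decides whether the ball covers at all. We do not settle the endpoints $\gamma=1/2$ and $\gamma=1$ beyond cases (ii) and (iii).

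\subsection{Comparison with the experiment of Shimizu and Wang}

The experiment in \cite{SW} uses Gaussian weights and $\varSigma=I_p+3P$, with $k=2$ and $p=4$. At level $0.95$, the reported median calibration probabilities lie between $0.952$ and $0.991$. Keep the weights, the rank and the eigenvalues, and let $p\to\infty$ with $p^{3/2}/n\to c$. Theorem~\ref{thm:two} gives the limiting coverage
\[
\varPhi(z_\beta-2c/9),\qquad z_\beta=\varPhi^{-1}(\beta),
\]
where $\varPhi$ is the standard normal distribution function. Thus the conservativeness seen at $p=4$ is reversed in high dimension. For Efron's weights the limit is $\varPhi(z_\beta+4c/9)$.

The remaining sections are arranged as follows. Sections~\ref{sec:words} and~\ref{sec:quant} contain the lemmas on weighted Wishart matrices and on quadratic forms. Section~\ref{sec:exp} derives the expansion behind \eqref{eq:b}. Section~\ref{sec:two} evaluates it in the two-level model, and Section~\ref{sec:cov} proves Theorem~\ref{thm:main}.

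\section{Weighted Wishart Matrices}\label{sec:words}

By invariance, take $\varSigma=\operatorname{diag}(\varLambda_1,\varLambda_2)$ diagonal, with $\varLambda_1$ of order $k$ and $\lambda_1=1$. The indices $a,d\le k$ are called leading, and $j,l>k$ trailing. Put $r=\tr\varLambda_2$ and
\[
\omega_{aj}=\frac1{\lambda_a-\lambda_j},\quad
\sigma_{aj}=\frac{\lambda_a\lambda_j\omega_{aj}^2}{n},\quad
V=\sum_{a,j}\sigma_{aj},\quad
s^2=\sum_{a,j}\sigma_{aj}^2+\frac{V^2}n .
\]
By (A), we have $\varepsilon\asymp(k+r)/n$, $V\asymp kr/n$ and $\sum\sigma_{aj}^2\asymp k\tr\varLambda_2^2/n^2$. Errors will be measured by
\[
\eta=\sqrt\varepsilon\,(s+\varepsilon V).
\]

In this section the weight vectors are deterministic and \emph{regular}, meaning that $[u^8]\le C$ and $\varepsilon\max_iu_i^2\le C$. Implied constants may depend on $c_0$ and $C$. Write
\[
\varDelta^u=S^u-[u]\varSigma=\begin{pmatrix}K^u&(F^u)'\\F^u&E^u\end{pmatrix},\qquad D_u=\operatorname{diag}(u).
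\]
The operator norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

\subsection{Norm bounds}

\begin{lemma}\label{lem:norm}
For regular $u$, the following bounds hold in every fixed $L^q$:
\[
\|\varDelta^u\|\lesssim\sqrt\varepsilon,\quad \|F^u\|_F\lesssim\sqrt V,\quad
\|S^{u^2}\|\lesssim1,\quad \|S^{u^2}_{22}\|\lesssim\lambda_{k+1}+\frac r{n\varepsilon},
\]
and $\|S^{u^2}_{hh}\|_F^2\lesssim\tr\varLambda_h^2+(\tr\varLambda_h)^2/n$ for the diagonal blocks $h=1,2$.
\end{lemma}

\begin{proof}
All moments of a norm of a Gaussian polynomial of bounded degree are equivalent, so one moment suffices. The Frobenius bounds follow by computing second moments. For a standard Gaussian matrix $\varXi$, Chevet's inequality \cite{Gordon} states that $\E\|A\varXi B\|\le\|A\|_F\|B\|+\|A\|\|B\|_F$. Let $X$ be the $n\times p$ data matrix. Applying the inequality to $D_uX$ and to its trailing columns gives the bounds on $\|S^{u^2}\|$ and $\|S_{22}^{u^2}\|$.

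Let $\widetilde X$ be an independent copy of $X$. Then $X'D_uX-\widetilde X'D_u\widetilde X$ has the law of $X'D_u\widetilde X+\widetilde X'D_uX$. Jensen's inequality, followed by Chevet's inequality given $X$, yields
\[
n\E\|\varDelta^u\|\le2\E\|D_uX\|_F+2\sqrt{n\varepsilon}\,\E\|D_uX\|\lesssim n\sqrt\varepsilon.\qedhere
\]
\end{proof}

\subsection{Traces of products}

A \emph{word} is a trace $\tr(A_1\varDelta^{u_1}A_2\varDelta^{u_2}\cdots)$ with regular $u_h$. Each $A_h$ is deterministic and diagonal, has norm at most one, and is supported on the leading or the trailing block. Both blocks are required to occur. Hence at least two factors $\varDelta^{u_h}$ enter through an off-diagonal block.

\begin{lemma}\label{lem:three}
Let $W=\tr(A_1\varDelta^uA_2\varDelta^tA_3\varDelta^v)$ be a word with $A_2,A_3$ on the same block. Up to an error $O(\eta)$ in $L^2$,
\[
W=\frac{[tuv]}{n^2}\prod_{h=1}^3\tr(A_h\varSigma)+\frac{[uv]}n\tr(A_1\varSigma)\tr(A_2A_3\varSigma\varDelta^t).
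\]
\end{lemma}

\begin{proof}
Let $U$ be the columns of $X$ in the block of $A_2$, with covariance $\varLambda$. Let $U_*$ be the other columns, with covariance $\varLambda_*$. Restricting matrices to their blocks,
\[
W=n^{-1}\tr(A_1U_*'\varOmega U_*),\qquad \varOmega=n^{-1}D_uUA_2\varDelta^tA_3U'D_v .
\]
Given $U$, the variance of $W$ is at most $2n^{-2}\tr\varLambda_*^2\,\|\varOmega\|_F^2$. Moreover $\|\varOmega\|_F^2\le\|\varDelta^t\|^2\|S^{u^2}_{hh}\|_F\|S^{v^2}_{hh}\|_F$, where $h$ is the block of $U$. The expected conditional variance is therefore at most a constant times
\[
\varepsilon n^{-2}\tr\varLambda_*^2\,\{\tr\varLambda^2+(\tr\varLambda)^2/n\}\lesssim\varepsilon s^2 .
\]

The conditional mean is
\[
n^{-1}\tr(A_1\varSigma)\bigl\{[uv]\tr(A_2A_3\varSigma\varDelta^t)+\tr(A_2\varDelta^tA_3\varDelta^{uv})\bigr\}.
\]
The last trace has mean $n^{-1}[tuv]\{\tr(A_2\varSigma)\tr(A_3\varSigma)+\tr(A_2A_3\varSigma^2)\}$. It is $n^{-2}$ times a weighted double sum over observations. For distinct observations the kernel is the doubly centered version of $(X_1'A_2X_2)(X_1'A_3X_2)$, with second moment $O((\tr\varLambda^2)^2)$. For equal observations the second moment is $O((\tr\varLambda)^4)$. The standard deviation of the trace is thus $O(\tr\varLambda^2/n+(\tr\varLambda)^2/n^{3/2})$. The total error in the conditional mean is $O(V/n+V\varepsilon/\sqrt n)=O(\sqrt\varepsilon s)$.
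\end{proof}

\begin{lemma}\label{lem:four}
Up to an error $O(\eta)$ in $L^2$, a word $W$ of length four equals
\begin{align*}
&n^{-2}[u_1u_2][u_3u_4]\tr(A_1A_3\varSigma^2)\tr(A_2\varSigma)\tr(A_4\varSigma)\\
&\quad+n^{-2}[u_2u_3][u_4u_1]\tr(A_2A_4\varSigma^2)\tr(A_1\varSigma)\tr(A_3\varSigma).
\end{align*}
\end{lemma}

\begin{proof}
Expand each factor as a sum of the independent centered matrices $Y_i=X_iX_i'-\varSigma$. By Wick's formula, the expectation of each term is a bounded sum of products of traces $\tr\prod_{h\in B}(A_h\varSigma)$, where the sets $B$ partition $\{1,2,3,4\}$. A trace that mixes the two blocks vanishes. So a nonzero product has $c\ge2$ traces and is $O(kr(n\varepsilon)^{c-2})$.

Terms with four equal observation indices contribute $O(V\varepsilon^2)$. In all other nonzero terms the indices form two pairs. We use
\[
\E(Y_iBY_i)=\varSigma\tr(B\varSigma)+\varSigma B'\varSigma .
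\]
Each of the two pairings of cyclically adjacent factors yields one product of three traces, and these are the displayed terms. All remaining products, including those from the crossing pairing, have at most two traces and contribute $O(V/n)$. Requiring the two pairs to be distinct changes the weight factors by $O(1/n)$. Hence $\E W$ has the stated value up to $O(\eta)$.

For the variance we use the Gaussian Poincar\'e inequality in the standardized observations. Differentiate through one factor, writing $W=\tr(B\varDelta^u)$. The squared norm of this part of the gradient is
\[
n^{-1}\tr\{(B+B')\varSigma(B+B')S^{u^2}\}.
\]
If the factor enters through a diagonal block, then $B$ contains two off-diagonal factors. By Lemma~\ref{lem:norm} and H\"older's inequality, the expectation is $O(V^2\varepsilon/n)$. Otherwise $B$ occupies an off-diagonal block and contains an off-diagonal factor, so $\|B\|_F^2\lesssim V\varepsilon^2$ in every $L^q$. The expectation is then at most
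\[
n^{-1}\E\bigl\{\|B\|_F^2(\lambda_{k+1}\|S_{11}^{u^2}\|+\|S_{22}^{u^2}\|)\bigr\}
\lesssim \varepsilon^2Vs+\varepsilon V^2/n ,
\]
because $\lambda_{k+1}/n\lesssim s$ and $r/n\lesssim V$. Both bounds are $O(\eta^2)$.
\end{proof}

\section{Quantiles of Gaussian Quadratic Forms}\label{sec:quant}

Let $\mathcal Q$ be the class of variables $\theta_0\xi_0+\sum_{h\ge1}\theta_h(\xi_h^2-1)$, where the $\xi_h$ are independent standard normal, $\theta_h\ge0$ and $\sum\theta_h^2<\infty$. A sequence in $\mathcal Q$ with bounded variances has a subsequence that converges in law and in variance to a member of $\mathcal Q$. To see this, order $\theta_1\ge\theta_2\ge\cdots$, take a diagonal subsequence, and apply the central limit theorem to the tail.

The bootstrap statistic carries an extra normal noise. The next lemma shows that this noise cannot lower an upper quantile.

\begin{lemma}\label{lem:quant}
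Let $\chi\in\mathcal Q$, let $\xi$ be an independent standard normal variable, and let $t\ge0$. Suppose that $Y=\chi+\sqrt t\,\xi$ is not identically zero. For $0.9\le\beta<1$, $Y$ has a unique $\beta$-quantile $q$. It satisfies $q>0$ and $\Pr(\chi<q)\ge\beta$.
\end{lemma}

\begin{proof}
Members of $\mathcal Q$ are self-decomposable, and every self-decomposable law is unimodal \cite{Yamazato}. If $\theta_0>0$, the density $f$ is smooth. Gaussian integration by parts and size-biasing of $\xi_h^2$ give
\[
xf(x)=-\theta_0^2f'(x)+\sum_{h\ge1}\theta_h\{f_h(x)-f(x)\},
\]
where $f_h$ is the convolution of $f$ with the law of $\theta_h\chi^2_2$. At a mode the right side is nonpositive. So $f$ is nonincreasing on $[0,\infty)$. Letting $\theta_0\downarrow0$, we see that every distribution function in $\mathcal Q$ is concave on $(0,\infty)$.

Note that $Y\in\mathcal Q$, and scale it to have variance $2$. Its characteristic function then has modulus at most $(1+4z^2)^{-1/4}$. Therefore
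\[
\E|Y|\ge\frac2\pi\int_0^\infty\frac{1-(1+4z^2)^{-1/4}}{z^2}\,dz=\frac{\varGamma(3/4)}{\sqrt\pi\,\varGamma(5/4)}>0.76 .
\]
Thus $\alpha=\E Y_+=\E Y_->0.38$, and $\E Y_+^2\le2-\alpha^2$. Given $Y>0$, the variable $Y$ has a nonincreasing density, so it is a scale mixture of uniform variables on $(0,1)$. It follows that
\[
\Pr(Y>0)\ge\frac43\,\frac{\alpha^2}{\E Y_+^2}\ge\frac43\,\frac{\alpha^2}{2-\alpha^2}>0.1 .
\]
Hence $q>0$, and concavity makes $q$ unique.

For $z>0$, the derivative of $\Pr(\chi+\sqrt z\,\xi\le q)$ in $z$ is half the derivative of the density at $q$, which is nonpositive. Let $z$ decrease from $t$ to zero. Since $\chi$ is either continuous or zero, it has no atom at $q$, and the last claim follows.
\end{proof}

\section{Second-Order Expansion of the Chordal Distance}\label{sec:exp}

The derivation has three stages. We expand the subspace for regular weights, evaluate the second-order terms, and then show that large weights cannot appreciably shrink the bootstrap distance.

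\subsection{The Riccati equation}

Let $u$ be regular with $[u]=1$. By Lemma~\ref{lem:norm} and the Davis--Kahan theorem \cite{DK}, with probability tending to one the range of $P^u$ is the graph of a $(p-k)\times k$ matrix $G^u$, and $\|G^u\|=O_P(\sqrt\varepsilon)$. Invariance of the graph under $S^u$ is the classical Riccati equation \cite{Stewart}
\[
G=\mathcal S(F+EG-GK-GF'G),\qquad (\mathcal SB)_{ja}=\omega_{aj}B_{ja},
\]
where the superscript $u$ is omitted. Since
\begin{equation}\label{eq:S}
\mathcal SB=\sum_{h\ge0}\varLambda_2^hB\varLambda_1^{-h-1},\qquad
\sum_{h\ge0}\|\varLambda_2^h\|\|\varLambda_1^{-h-1}\|\le c_0^{-1},
\end{equation}
the map $\mathcal S$ is bounded in both norms. Hence $\|G\|_F=O_P(\sqrt V)$. Iteration gives $G=G_1+G_2+G_3$ up to a Frobenius error $O_P(\varepsilon^{3/2}\sqrt V)$, where
\[
G_1=\mathcal SF,\quad G_2=\mathcal S(EG_1-G_1K),\quad G_3=\mathcal S(EG_2-G_2K-G_1F'G_1).
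\]
We also use the notation $G_1^g=\mathcal SF^g$ when $[g]\neq1$.

Let $G$ and $\widetilde G$ be two such matrices, or let $\widetilde G=0$, and put $D=G-\widetilde G$. The squared chordal distance between their graphs is
\[
\tr\{(I+\widetilde G\widetilde G')^{-1}D(I+G'G)^{-1}D'\}.
\]
With $D_h=G_h-\widetilde G_h$, this equals
\begin{equation}\label{eq:dist}
\begin{aligned}
&\|D_1\|_F^2+2\langle D_1,D_2\rangle+\|D_2\|_F^2+2\langle D_1,D_3\rangle\\
&\qquad-\|\widetilde G_1'D_1\|_F^2-\|D_1G_1'\|_F^2+O_P(\varepsilon^{3/2}V).
\end{aligned}
\end{equation}

\subsection{The second-order terms}

With $y$ ranging as in the definition of $\mu_x$, put
\[
e_x=\mu_x-\kappa_x=\frac1n\sum_y\frac{\lambda_y}{\lambda_x-\lambda_y},\qquad J=\sum_x\mu_xe_x=M-H .
\]
Split $M=M_1+M_2$ into its leading and trailing parts, and define
\[
L(u)=\sum_a\frac{\mu_aK^u_{aa}}{\lambda_a}=\frac1n\sum_iu_i\pi_i,\qquad
\pi_i=\sum_a\mu_a\Bigl(\frac{X_{ia}^2}{\lambda_a}-1\Bigr).
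\]
The numbers $M,H,J$ are $O(\varepsilon V)$, and $\operatorname{Var}\pi_i=2M_1\le2V^2$.

\begin{lemma}\label{lem:terms}
For regular $g,u,v$, the following hold up to $O_P(\eta)$:
\begin{align*}
\langle G_1^g,G_2^u\rangle&=[gu^2]J-[gu]L(u),\\
\langle G_2^u,G_2^v\rangle&=[uv]^2H,\\
\langle G_1^g,G_3^u\rangle&=-[gu][u^2]J,\\
\|(G_1^u)'G_1^g\|_F^2&=[gu]^2M_1+[g^2][u^2]M_2,\\
\|G_1^g(G_1^u)'\|_F^2&=[gu]^2M_2+[g^2][u^2]M_1 .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:S}, each left side is a linear combination of words whose coefficients have bounded absolute sum. Lemmas~\ref{lem:three} and~\ref{lem:four} therefore apply term by term.

The first left side is
\[
\sum_{a,j,l}\omega_{aj}^2\omega_{al}F^g_{ja}E^u_{jl}F^u_{la}-\sum_{a,d,j}\omega_{aj}^2\omega_{dj}F^g_{ja}F^u_{jd}K^u_{da}.
\]
The deterministic terms of Lemma~\ref{lem:three} add up to $[gu^2](\sum_a\mu_ae_a+\sum_j\mu_je_j)$. The linear terms add up to $[gu]\sum_{a,j}\sigma_{aj}\omega_{aj}(E^u_{jj}-K^u_{aa})$. The part containing $E^u$ has standard deviation $O((k/n)(\tr\varLambda_2^2/n)^{1/2})$. In the other part write $\omega_{aj}=(1+\lambda_j\omega_{aj})/\lambda_a$. This gives $-[gu]L(u)$ and a centered remainder with standard deviation $O((\tr\varLambda_2^2/n)(k/n)^{1/2})$. Both standard deviations are $O(\sqrt\varepsilon s)$.

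In coordinates, Lemma~\ref{lem:four} pairs cyclically adjacent entries $\varDelta^u_{xy}\varDelta^v_{yx}$ and replaces each pair by $[uv]\lambda_x\lambda_y/n$. An entry of $F$ cannot be paired with an entry of $E$ or $K$. Consequently words containing one $E$ and one $K$ contribute nothing.

In the second left side, the word with two factors $E$ gives
\[
\frac{[uv]^2}{n^2}\sum_{a,j,l}\omega_{aj}^2\omega_{al}^2\lambda_a\lambda_j\lambda_l^2=[uv]^2\sum_a\mu_a\kappa_a .
\]
The word with two factors $K$ gives $[uv]^2\sum_j\mu_j\kappa_j$ in the same way.

The third left side has four contributions. They come from two factors $E$, from two factors $K$, and from the two pairings for $-G_1F'G_1$. In this order, their sum is
\[
[gu][u^2]\sum_{a,j}\sigma_{aj}\omega_{aj}\bigl(\lambda_je_a-\lambda_ae_j-\lambda_ae_a+\lambda_je_j\bigr).
\]
The sum over $a,j$ equals $-\sum_{a,j}\sigma_{aj}(e_a+e_j)=-J$.

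In each of the last two expressions, the two pairings give $\sum_a(\sum_j\sigma_{aj})^2=M_1$ and $\sum_j(\sum_a\sigma_{aj})^2=M_2$, with the stated weight factors.
\end{proof}

\subsection{Removing the large weights}

We return to the random weights $w$. Let $\mathcal I=\{i:|w_i|>\varepsilon^{-1/2}\}$. By (W),
\begin{equation}\label{eq:tail}
[\,|w|^h1_{\mathcal I}]=O_P(\varepsilon^{(8-h)/2}),\qquad 0\le h\le8 .
\end{equation}
From now on, put
\[
u=w1_{\mathcal I^c}/[w1_{\mathcal I^c}],\qquad g=u-1,\qquad T^\dagger=\tfrac12\|P^u-\widehat P\|_F^2 .
\]
On the negligible event $[w1_{\mathcal I^c}]<1/2$, set $u=1$. For $C$ large, $u$ and $g$ are regular with probability arbitrarily close to one. The preceding lemmas may thus be applied conditionally on $w$.

\begin{lemma}\label{lem:large}
We have $T^\circ\ge T^\dagger-O_P(\varepsilon^{3/2}V)$.
\end{lemma}

\begin{proof}
Condition on $w$, and call the observations outside $\mathcal I$ the bulk. Let $t$ be supported on $\mathcal I$ with $[t^2]=O(\varepsilon^3)$. Let a matrix $B$ and a rank $k$ projector $\varPi$ depend only on the bulk, with $\|\varPi-P\|_F=O_P(\sqrt V)$. Then
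\begin{equation}\label{eq:indep}
\|S^tB\|_F=O_P(\varepsilon^{3/2})\|B\|_F,\qquad
\|(I-\varPi)S^t\varPi\|_F=O_P(\varepsilon^{3/2}\sqrt V).
\end{equation}
Indeed, given the bulk, the two second moments are at most $[t^2](1+3\varepsilon)\|B\|_F^2$ and
\[
[t^2]\bigl\{\|(I-\varPi)\varSigma\varPi\|_F^2+3n^{-1}\tr(\varPi\varSigma)\tr((I-\varPi)\varSigma)\bigr\}.
\]
Here $\|(I-\varPi)\varSigma\varPi\|_F\le2\|\varPi-P\|_F$ and $\tr(\varPi\varSigma)\le k$. Also $\tr((I-\varPi)\varSigma)\le r+\frac12\|\varPi-P\|_F^2=O_P(r)$.

Let $v=1_{\mathcal I^c}/[1_{\mathcal I^c}]$. Both $P^u$ and $P^v$ depend only on the bulk. The residual form of the Davis--Kahan theorem \cite{DK} bounds $\|(I-\widehat P)P^v\|_F$ by $\|(I-P^v)S^1P^v\|_F$ divided by a spectral separation. This separation lies between the compression of $S^1$ to the range of $P^v$ and the $p-k$ smallest eigenvalues of $S^1$, and it is at least $c_0-o_P(1)$. So \eqref{eq:indep} with $t=1_{\mathcal I}$ gives
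\begin{equation}\label{eq:Pv}
\|\widehat P-P^v\|_F=O_P(\varepsilon^{3/2}\sqrt V).
\end{equation}

The matrix $S^w$ need not have an eigengap. We use only that it commutes with $P^\circ$. Write $S^w=S+S^t$ with $t=w1_{\mathcal I}$, so that $S$ is a multiple of $S^u$ with factor close to one. Put
\[
\varPi=P^u,\qquad \varPsi=\varPi-P^v,\qquad D=P^\circ-\varPi ,
\]
and take blocks relative to $\varPi$. The block diagonal parts of $D$ and $\varPsi$ are $(I-2\varPi)D^2$ and $-(I-2\varPi)\varPsi^2$. Their inner product is $-\tr(D^2\varPsi^2)\ge-\|\varPsi\|^2\|D\|_F^2$.

For the off-diagonal parts, let $B=(I-\varPi)B\varPi$ solve $BS-SB=(I-\varPi)\varPsi\varPi$. This matrix depends only on the bulk. The eigengap of $S$ gives $\|B\|_F=O_P(\sqrt V)$. Since $\varPi$ commutes with $S$ and $P^\circ$ commutes with $S+S^t$, the off-diagonal parts have inner product
\begin{align*}
2\tr\{D(BS-SB)\}&=-2\tr\{P^\circ(BS^t-S^tB)\}\\
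&=-2\tr\{D(BS^t-S^tB)\}+2\langle(I-\varPi)S^t\varPi,B\rangle .
\end{align*}
By \eqref{eq:indep}, this is $O_P(\varepsilon^{3/2}\sqrt V)\|D\|_F+O_P(\varepsilon^{3/2}V)$. With probability tending to one $\|\varPsi\|\le1/2$. Expanding $\|\varPsi+D\|_F^2$ then gives
\begin{align*}
\|P^\circ-P^v\|_F^2&\ge\|\varPsi\|_F^2+\tfrac12\|D\|_F^2-O_P(\varepsilon^{3/2}\sqrt V)\|D\|_F-O_P(\varepsilon^{3/2}V)\\
&\ge\|P^u-P^v\|_F^2-O_P(\varepsilon^{3/2}V).
\end{align*}
It remains to replace $P^v$ by $\widehat P$ using \eqref{eq:Pv}. On the right we use $\|P^u-P^v\|_F=O_P(\sqrt V)$. On the left we use $(x-y)^2\ge(1-\theta)x^2-y^2/\theta$ with $\theta=\varepsilon^{3/2}$.
\end{proof}

\subsection{The final expansion}

Let $Z$ denote the leading $k$ columns of $X$. For $t\in\{1,g\}$, the mean of $\|G_1^t\|_F^2$ given $Z$ and $w$ is $V[t^2]+L(t^2)$. Define
\begin{gather*}
\chi^t=\|G_1^t\|_F^2-V[t^2]-L(t^2),\qquad A=V+H-M-L(1),\\
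N=V\bigl([(w-1)^2]-1\bigr)+L(g^2-2g-1).
\end{gather*}
The center $A$ does not depend on the weights.

\begin{theorem}[Second-order expansion]\label{thm:exp}
Under {\rm(A)} and {\rm(W)},
\[
T=A+\chi^1+O_P(\eta),\qquad T^\circ\ge A+b+\chi^g+N+O_P(\eta).
\]
The second relation is an equality if $\varepsilon\max_iw_i^2=o_P(1)$.

Moreover, every subsequence has a further subsequence with the following properties. The variables $\chi^1/s$ and $s^{-1}\sum\sigma_{aj}(\xi_{aj}^2-1)$, with independent standard normal $\xi_{aj}$, converge in law to the same $\chi\in\mathcal Q$. The law of $(\chi^g+N)/s$ given the sample converges weakly in probability to that of $\chi+\sqrt{t_0}\,\xi$. Here $\xi$ is an independent standard normal variable,
\[
t_0=\lim\frac{\tau^2V^2+2(\nu-4\gamma+3)M_1}{ns^2},
\]
and $\operatorname{Var}\chi+t_0>0$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:dist} and Lemma~\ref{lem:terms} to the pair $(G^1,0)$. This gives
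\[
T=\|G_1^1\|_F^2+2\{J-L(1)\}+H-2J-M+O_P(\eta),
\]
which is the first assertion. For the pair $(G^u,G^1)$ we have $D_1=G_1^g$ and $[g]=0$. With $m_h=[g^h]$,
\begin{align*}
T^\dagger={}&\|G_1^g\|_F^2+2\{(m_3+2m_2)J-m_2L(u)\}+\{(1+m_2)^2-1\}H\\
&-2m_2(1+m_2)J-m_2(1+m_2)M+O_P(\eta).
\end{align*}
By (W) and \eqref{eq:tail}, $m_2=[(w-1)^2]+O_P(\varepsilon^3)$, and both $m_2-1$ and $m_3-\gamma$ are $O_P(\sqrt\varepsilon)$. Since $L(u)=O_P(s)$, we obtain
\[
T^\dagger=V-L(1)+\chi^g+N+2\gamma J+3H-2M+O_P(\eta).
\]
Now $2\gamma J+3H-2M=H-M+b$, and Lemma~\ref{lem:large} gives the inequality. If $\varepsilon\max_iw_i^2=o_P(1)$, then $u=w$ and $T^\circ=T^\dagger$ with probability tending to one.

For the conditional law we use Hoeffding's device \cite{Hoeffding}. Let $\tilde g,\widetilde N$ be built from an independent copy of $w$ and the same sample. It suffices to show that $(\chi^g+N)/s$ and $(\chi^{\tilde g}+\widetilde N)/s$ converge jointly to independent copies of the stated limit. The conditional expectation of each bounded continuous function then has variance tending to zero.

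Put $f=g^2-2g-1$. Then $[f]=o_P(1)$, $[f^2]=\nu-4\gamma+3+o_P(1)$ and $[f^4]=O_P(1)$. Given the unordered weights, exchangeability shows that $[f\tilde f]$ has mean $[f][\tilde f]$ and variance at most $[f^2][\tilde f^2]/(n-1)$. So $[f\tilde f]=o_P(1)$, and likewise $[g\tilde g]=o_P(1)$.

Given $Z$ and the weights, the rows of $(F^g,F^{\tilde g})$ are independent Gaussian vectors. They can be written as $(\lambda_j/n)^{1/2}\varGamma^{1/2}\xi_j$, where
\[
\varGamma=\begin{pmatrix}S_{11}^{g^2}&S_{11}^{g\tilde g}\\S_{11}^{g\tilde g}&S_{11}^{\tilde g^2}\end{pmatrix}
\]
and the $\xi_j\sim N_{2k}(0,I)$ are independent of each other, of $Z$ and of the weights. Let $\varGamma_0=\operatorname{diag}(\varLambda_1,\varLambda_1)$. We have $\|\varGamma\|=O_P(1)$ and
\[
\|\varGamma-\varGamma_0\|_F^2=O_P(k^2/n)+o_P(k)=o_P(k).
\]
As $\varGamma_0\ge c_0I$, also $\|\varGamma^{1/2}-\varGamma_0^{1/2}\|_F^2=o_P(k)$. The variables $\chi^g$ and $\chi^{\tilde g}$ are centered quadratic forms in the $\xi_j$. Replacing $\varGamma$ by $\varGamma_0$ changes them by centered terms with conditional variance $n^{-2}\tr\varLambda_2^2\cdot o_P(k)=o_P(s^2)$. After the replacement they are independent copies of $\sum\sigma_{aj}(\xi_{aj}^2-1)$, independent of $(N,\widetilde N)$. The same argument applies to $\chi^1$.

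Pass to a subsequence along which $s^{-1}\sum\sigma_{aj}(\xi_{aj}^2-1)$ converges in $\mathcal Q$, and $V^2/(ns^2)$ and $M_1/(ns^2)$ converge. Given the weights, Lyapunov's theorem applies to $(L(f),L(\tilde f))/s$, because $\E\pi_i^4\lesssim M_1^2$. Its limiting covariance is deterministic and diagonal. Together with (W), this shows that $(N,\widetilde N)/s$ converges to two independent $N(0,t_0)$ variables. Finally, $\operatorname{Var}\chi+t_0\ge\min(2,\tau^2)$ by the definition of $s$.
\end{proof}

\section{Explicit Evaluation for the Two-Level Model}\label{sec:two}

Let $\varSigma$ be a multiple of $I_p+(\rho-1)P$, with $\rho>1$ fixed. Put $m=p-k$ and
\[
\varTheta=(2\gamma-1)p+2(1-\gamma)\Bigl(k\rho+\frac m\rho\Bigr),\qquad
\delta_n=\frac{\rho\,\varTheta}{n(\rho-1)^2}\sqrt{\frac{km}2}.
\]
Let $F_n$ be the exact distribution function of $T$. Then $F_n(q_\beta^\circ)$ is the calibration probability studied in \cite{SW}.

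\begin{theorem}[Coverage formula]\label{thm:two}
Assume {\rm(W)}, $p=o(n)$, $km\to\infty$, $(p/n)\max_iw_i^2=o_P(1)$ and $\liminf|\varTheta|/p>0$. For $0<\beta<1$,
\[
\Pr(T\le q_\beta^\circ)=\varPhi\Bigl(z_\beta\sqrt{1+\frac{\tau^2km}{2n}}+\delta_n\Bigr)+o(1).
\]
The same formula holds for $F_n(q_\beta^\circ)$, with error $o_P(1)$.
\end{theorem}

\begin{proof}
All $\sigma_{aj}$ equal $\sigma=\rho/\{n(\rho-1)^2\}$. We have $\mu_a=m\sigma$, $\kappa_a=\mu_a/\rho$, $\mu_j=k\sigma$ and $\kappa_j=\rho\mu_j$. Hence $V=km\sigma$ and $b=km\sigma^2\varTheta$, so $|b|\asymp\varepsilon V$.

Put $s_0=\sigma\sqrt{2km}$. Then $b=\delta_ns_0$, and $km/n\lesssim|\delta_n|$ gives $s/s_0\lesssim1+|\delta_n|^{1/2}$. Also $M_1/(ns_0^2)=m/(2n)\to0$. So $A$ is deterministic up to $o_P(s_0)$.

We argue along subsequences. If $|\delta_n|\to\infty$, then $s+\eta=o(|b|)$. Theorem~\ref{thm:exp} gives $T=A+o_P(|b|)$ and $q_\beta^\circ=A+b+o_P(|b|)$. Both sides of the formula then tend to one if $\delta_n\to+\infty$, and to zero if $\delta_n\to-\infty$.

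If $\delta_n$ is bounded, then $s\asymp s_0$ and $\eta=o(s_0)$. Since $km\to\infty$, the variable $(T-A)/s_0$ is asymptotically standard normal. Given the sample, $(T^\circ-A)/s_0$ is asymptotically normal with mean $\delta_n$ and variance $1+\tau^2km/(2n)$. Both statements follow.
\end{proof}

Under these assumptions the coverage tends to $\beta$ if $p\sqrt{km}=o(n)$. If $p\sqrt{km}/n\to\infty$, it tends to zero or one according to the sign of $\varTheta$. The critical dimension is therefore $n^{2/3}$ for fixed $k$, and $\sqrt n$ for $k\asymp m$.

Efron's weights give $\varTheta=p$. Gaussian weights give
\[
\varTheta=k(2\rho-1)-m(1-2/\rho),
\]
and the condition on their maximum holds when $p\log n=o(n)$. For fixed $k$ and $n^{2/3}\ll p\ll n/\log n$, their coverage tends to one if $\rho<2$ and to zero if $\rho>2$.

For $k=2$ and $\rho=4$, Gaussian weights have $\varTheta=14-m/2$. This is positive at $m=2$, in agreement with the simulations of \cite{SW}, although a limit theorem proves nothing at $p=4$. It is negative for $m>28$.

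\section{Coverage of the Bootstrap Confidence Ball}\label{sec:cov}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} We first show that, in each of the four cases,
\begin{equation}\label{eq:margin}
\liminf b/s\ge0,\qquad \eta=o(|b|+s).
\end{equation}
By the Cauchy--Schwarz inequality, $M_1\ge V^2/k\asymp Vr/n$. Since $\kappa_j\asymp k/n$, we have $\sum_j\mu_j\kappa_j\asymp Vk/n$. Thus $M+H\asymp\varepsilon V$.

In case (i), $b\asymp M+H$. In case (iii), $\mu_x\asymp\kappa_x$ for every $x$, so again $b\asymp M+H$. This proves \eqref{eq:margin} in both cases. In case (ii), $b=M\gtrsim Vr/n$, and
\[
\varepsilon^{3/2}V\lesssim V(r/n)^{3/2}+V(k/n)^{3/2}=o(b)+o(V/\sqrt n).
\]
In case (iv), $\kappa_a\le\mu_a$ gives $b\ge M_1-O(Vk/n)$, and $Vk/n=o(s)$. Hence $b\ge-o(s)$ and $\varepsilon V\lesssim|b|+s$. So \eqref{eq:margin} holds in all cases.

Take a subsequence along which the coverage tends to its lower limit. We may assume that the limits in Theorem~\ref{thm:exp} exist and that $b/s\to b_0\in[0,\infty]$.

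If $b_0=\infty$, then $T^\circ-T\ge b(1-o_P(1))$. The conditional probability of $T^\circ\le T$ therefore tends to zero in probability, and the coverage tends to one.

If $b_0<\infty$, then $\eta=o(s)$. Let $q$ be the $\beta$-quantile of $\chi+\sqrt{t_0}\,\xi$, which is unique by Lemma~\ref{lem:quant}. Theorem~\ref{thm:exp} gives
\[
(q_\beta^\circ-A)/s\ge q+b_0-o_P(1),\qquad (T-A)/s\Rightarrow\chi .
\]
The limiting coverage is thus at least $\Pr(\chi<q+b_0)$. By Lemma~\ref{lem:quant}, this is at least $\beta$.

\emph{Part 2.} Take $p=\lfloor n^{0.7}\rfloor$. Since $\max_iw_i^2\le(n[w^8])^{1/4}$, we have $(p/n)\max_iw_i^2=o_P(1)$. If $\gamma<1/2$, take $k=1$ and $\rho>2(1-\gamma)/(1-2\gamma)$. If $\gamma>1$, take $k=p-1$ and $\rho>(2\gamma-1)/(2\gamma-2)$. In both cases $\varTheta/p$ has a negative limit, and $p^{3/2}/n\to\infty$. Hence $\delta_n\to-\infty$ while $km/n\to0$, and Theorem~\ref{thm:two} shows that the coverage tends to zero.

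\emph{Part 3.} We have $A/V=1+o_P(1)$, while $b$ and $\eta$ are $o(V)$. Pass to a subsequence as in Theorem~\ref{thm:exp} along which $s/V\to\theta$. If $\theta>0$, then $t_0=0$. So the law of $T/V$ and the conditional law of $T^\circ/V$ both converge to that of $1+\theta\chi$. This law has a unique $\beta$-quantile, which is at least one. The claim is trivial for $\theta=0$ and follows from Lemma~\ref{lem:quant} otherwise. Both quantiles, divided by $V$, converge to this value.
\end{proof}

\end{document}
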